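\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\true}{\mathsf{true}}
\newcommand{\Dp}{\Delta^p_2}
\newcommand{\fan}{\mathit{fan}}
\newcommand{\vent}{\mathit{vent}}
\newcommand{\cp}{\mathrm{copy}}

\title{Iterated natural revision by rules is hard\\ when premises of both signs are allowed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore extended natural revision from formulae to conditionals, and suggested that its complexity and its syntactic characterization might extend as well. This article shows how far they do, for sequences of revisions that start from total ignorance. For every finite set of forms of conditionals that includes the unconditional literals, inference under natural revision is either polynomial or $\Dp$-complete, and an explicit criterion tells which. Rules of the form $x>y$ are polynomial, and so are their contrapositives $\neg y>\neg x$, but the two forms together are $\Dp$-complete. Uncontingent revision is $\Dp$-complete already with literals and $x>y$. Line-down and lexicographic revision are polynomial on all these rules. Finally, a deterministic procedure that only tests conjunctions of the inputs for consistency needs exponentially many tests for natural or uncontingent revision by conditionals, while quadratically many suffice without premises.
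\end{abstract}

\section{Introduction}

Marta and Ugo look after a greenhouse, and write what they learn in a notebook.

The fan is running, says the first line. The vent is not open, says the second. Then the electrician calls: the fan should not run with the vent shut.

Marta would write: if the fan runs, the vent is open.

Ugo would write: if the vent is not open, the fan does not run.

\begin{center}
\begin{tabular}{lll}
 & Marta & Ugo\\
line 1: & $\true>\fan$ & $\true>\fan$\\
line 2: & $\true>\neg\vent$ & $\true>\neg\vent$\\
line 3: & $\fan>\vent$ & $\neg\vent>\neg\fan$
\end{tabular}
\end{center}

Both versions of the third line speak against the same situation, a running fan and a shut vent. Natural revision lowers that situation just under the most believed one that confirms the line. For Marta this is a running fan and an open vent. For Ugo it is a still fan and a shut vent, which lies further down. They end up with the same beliefs, and slightly different rankings of what they do not believe.

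The notebook grows. If all its conditionals are in Marta's style, the resulting beliefs can be computed in polynomial time. The same holds if they are all in Ugo's style. If both write in it, the problem is $\Dp$-complete, as hard as it is for arbitrary formulae.

This phenomenon is specific to natural revision among the four ways of revising by a conditional compared by Liberatore~\cite{Lib23b}. From the least to the most naive, these are line-down, natural, uncontingent and lexicographic revision. That article singles out natural revision as the most naive minimal change that preserves conditionals, and reduces it to uncontingent revision. Among its open directions is whether the complexity and the syntactic characterization of revision by formulae carry over to conditionals.

The general $\Dp$ upper bound carries over. Tractability does so only in part, and the reduction to polynomially many consistency tests does not. All results below are about sequences of revisions of the flat order, where unconditional literals may always occur.

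\begin{enumerate}
\item Natural revision is classified on every finite set of forms of conditionals. For rules, whose premise is a conjunction of literals and whose conclusion is a literal, it is polynomial if all premise literals have the same sign and $\Dp$-complete otherwise. It is also polynomial on Horn conditionals of unbounded size.

\item Uncontingent revision is $\Dp$-complete with the single form $x>y$.

\item For both revisions, a deterministic procedure limited to testing conjunctions of the inputs needs $3^m$ tests on some sequences of $k=3m+1$ arbitrary conditionals. This bound uses no complexity assumption.
\end{enumerate}

\begin{center}
\begin{tabular}{llll}
revision & $x>y$ & $x>y$ and $\neg y>\neg x$ & tests, in general\\
\hline
line-down & polynomial & polynomial & $O(k^2)$\\
natural & polynomial & $\Dp$-complete & $2^{\Theta(k)}$\\
uncontingent & $\Dp$-complete & $\Dp$-complete & $2^{\Theta(k)}$\\
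lexicographic & polynomial & polynomial & $O(k)$\\
\hline
\end{tabular}
\end{center}

Section~\ref{prelim} fixes the notation. Sections~\ref{natural}, \ref{uncontingent} and~\ref{tests} explain the three results. Section~\ref{related} discusses earlier work and Section~\ref{conclusions} what is left open. The formal statements and their proofs are in the appendixes: Appendix~\ref{app-contexts} collects the common tools, Appendix~\ref{app-natural} is on natural revision, Appendix~\ref{app-unc} on uncontingent revision and Appendix~\ref{app-tests} on consistency tests.

\section{Preliminaries: orders, conditionals and histories}
\label{prelim}

A formula stands for its set of models, and juxtaposition is conjunction. A model is identified with its set of true variables, which gives a meaning to $w'\subseteq w$ and $w'\cap w$.

An \emph{order} is a connected preorder on the models of a finite alphabet. If $w<t$, then $w$ is more believed than $t$ and is said to be above it. The minimal and maximal members of a set $M$ form $\min(M)$ and $\max(M)$. A formula is \emph{believed} if it holds throughout the first class of the order. The \emph{flat} order has a single class. The initial segment that ends with $\max(M)$ is
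\[
K(M)=\{w \mid w\leq t \text{ for some } t\in M\},
\]
and $K(t)$ abbreviates $K(\{t\})$.

A conditional $P>A$ has \emph{verifiers} $V=PA$, \emph{falsifiers} $P\neg A$ and \emph{indifferent} models $\neg P$. It is required to have a verifier. Its \emph{material part} is $G=P\rightarrow A$, the set of models that do not falsify it. Revising by a formula $A$ means revising by $\true>A$.

To \emph{lift} a set $U$ is to put it strictly above its complement, keeping the order within each of the two. Three of the revisions of~\cite{Lib23b} lift $U=T\cap G$, where the \emph{context} $T$ is an initial segment of the current order:

\begin{center}
\begin{tabular}{ll}
natural revision: & $T=K(\min(V))$\\
uncontingent revision: & $T=K(V)$\\
lexicographic revision: & $T=\true$
\end{tabular}
\end{center}

In particular, natural revision by a literal $l$ lifts $\min(l)$, and uncontingent revision by $l$ lifts all of $l$. The fourth is line-down revision. It does nothing if $\min(V)$ is strictly above all falsifiers. Otherwise, it makes $\min(V)$ a new class immediately above the first class that contains a falsifier.

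A \emph{history} is a sequence of conditionals, applied in turn to the flat order. \emph{Inference} is the problem of deciding whether a given literal is believed after a given history. The class $\Dp$ comprises the problems solvable in polynomial time with an NP oracle.

\section{The cost of natural revision}
\label{natural}

\subsection{Contexts evaluate clauses}

Without a premise, natural revision lifts part of a single class. With a premise, it may split every class of the context, and the context of the next revision may end anywhere among the pieces.

Suppose that three consecutive revisions have the same context $T$. They sort it into eight groups, and the last group holds the models that falsify all three conditionals. The other seven make up $T\cap(G_1\cup G_2\cup G_3)$. If the following revisions have their minimal verifiers at the end of the seventh group, this set becomes their context.\footnote{Lemma~\ref{clause}.} The context has been intersected with a clause. Repeating the process intersects it with a whole formula in conjunctive normal form, even if each $G_i$ is very short.

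The difficulty is to put the verifiers in the right places. It is solved by reserving a few models as markers, each of which brings the next ones into position.

\subsection{Horn conditionals}

A \emph{Horn conditional} has a conjunction of variables as its premise and a Horn formula as its conclusion. A model that is indifferent to it stays so when some of its variables are made false.

Consider a model $w$ and the last revision where it was a minimal verifier. From then on, $w$ is only lifted by conditionals it is indifferent to. A subset of $w$ that was at least as believed at that time is therefore lifted whenever $w$ is.\footnote{Lemma~\ref{last}.} This leaves one candidate per revision in the search for a most believed model, and each candidate is the least model of a Horn formula.\footnote{Theorem~\ref{easy}.}

\subsection{The boundary}

A form of conditional, such as $x>y$, is called a template. A finite set of templates that includes the unconditional literals is polynomial in three cases:\footnote{Definition~\ref{templates} and Theorem~\ref{dichotomy}.}

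\begin{itemize}
\item the material parts are Horn, and no falsifier of a template is a subset of one of its indifferent assignments;
\item the same holds with true and false exchanged;
\item the material parts are all Krom or all affine, and no template has both falsifiers and indifferent assignments.
\end{itemize}

Every other such set is $\Dp$-complete. The criterion depends on the indifferent assignments, and not just on the material parts. This is why a rule and its contrapositive are not interchangeable.\footnote{Corollary~\ref{rules}.}

\section{The cost of uncontingent revision}
\label{uncontingent}

The argument for Horn conditionals uses the fact that the only verifiers in the context are the minimal ones. The context of uncontingent revision contains them all. A model can now be lifted for having a variable true, without being a minimal verifier.

Conditionals $x>y$ evaluate negative clauses much as before. A fixed sequence of eight revisions evaluates a positive binary clause, with an error that a negative clause removes. The two kinds of clause together make inference $\Dp$-complete.\footnote{Lemmas~\ref{negative} and~\ref{positive}, Theorem~\ref{unc-hard}.}

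Natural revision is uncontingent revision with a stronger premise~\cite{Lib23b}. On Horn conditionals there is no efficient way back. Unless P$=$NP, no polynomial-time translation turns uncontingent histories of Horn conditionals into natural histories of Horn conditionals with the same believed literals.

\section{Consistency tests}
\label{tests}

The beliefs after natural revisions by formulae can be found without building any order. It is enough to ask which conjunctions of the inputs are consistent~\cite{Bou96}. Polynomially many such questions also suffice for line-down and lexicographic revision by conditionals.\footnote{Definition~\ref{test} and Theorem~\ref{few}.}

They do not suffice for natural or uncontingent revision. After $m$ groups of three revisions, the models that survive may be those of a conjunction of $m$ clauses. There are $3^m$ minimal ways to satisfy it, and the inputs can be chosen so that a test rules out at most one of them.\footnote{Theorem~\ref{many}.}

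\section{Related work}
\label{related}

\subsection{Chandler and Booth, 2020; Liberatore, 2023}

The four revisions, their comparison on naivety and the question addressed here are from Liberatore~\cite{Lib23b}. The same extension of natural revision was obtained earlier by Chandler and Booth~\cite{CB20}, who describe it as a lexicographic revision by an initial segment intersected with the material conditional. The analogous description of uncontingent revision is in~\cite{Lib23b}. Section~\ref{prelim} takes these descriptions as definitions.

\subsection{Boutilier, iterated revision and minimal change, 1996}

Boutilier~\cite{Bou96} reduces a sequence of natural revisions to a single revision by a conjunction of some of the inputs. The line-down algorithm in Theorem~\ref{few} follows his idea, and the lexicographic algorithm is the usual greedy one. Theorem~\ref{many} shows that with conditionals no procedure of this kind is polynomial.

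\subsection{Eiter and Gottlob, 1996; Liberatore, 1997 and 2023}

The complexity of iterated revision by formulae is studied in~\cite{EG96,Lib97,SKLM20,Lib23a}. Inference is $\Dp$-complete for both natural and lexicographic revision~\cite{Lib97,Lib23a}. These lower bounds rely on inputs whose conjunctions are hard to test for consistency. The inputs in Corollary~\ref{rules} and Theorem~\ref{unc-hard} need only be literals and implications between two variables, so the hardness comes from the contexts. The part of Theorem~\ref{dichotomy} that concerns unconditional inputs is a routine application of Schaefer's theorem~\cite{Sch78}.

\subsection{Eiter and Lukasiewicz, 2000; Creignou et al., 2018}

Eiter and Lukasiewicz~\cite{EL00} analyze default reasoning from sets of conditionals, including Horn conditionals. Creignou, Pichler and Woltran~\cite{CPW18} show that the single-step revisions of Dalal and Satoh remain hard on formulae that are both Horn and Krom, and classify cardinality-minimal satisfiability within Krom in Schaefer's framework. The first article is about sets and not sequences, and the second about distances between models. Neither covers iterated revision by conditionals.

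\section{Conclusions}
\label{conclusions}

Line-down revision is a minimal change that gives up naivety. Lexicographic revision is naive and gives up minimal change. Both are polynomial on conditionals with one literal on each side. Natural revision follows both principles, and is $\Dp$-complete on the same conditionals. Unless P$=$NP, the three cases of Theorem~\ref{dichotomy} are the only finite languages with unconditional literals where it is polynomial.

Uncontingent revision is not completely classified here. The form $x>y$ is hard, but the proof does not apply to $x>\neg y$. The exact base of the exponential in Theorem~\ref{many} is also open.

\appendix

\section{Contexts}
\label{app-contexts}

The first lemma tells how a revision with context $T$ and lifted set $U=T\cap G$ changes the initial segments. The segments after the revision are denoted $K'$.

\begin{lemma}
\label{segments}
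Let $M$ be a nonempty set of models.
\begin{enumerate}
\item[(i)] If $M\subseteq U$, then $K'(M)=K(M)\cap G$ and $\max(M)$ is unchanged.
\item[(ii)] If $M\cap U=\emptyset$, then $K'(M)=K(M)\cup U$.
\item[(iii)] If $M\not\subseteq T$, then $K'(M)=K(M)$ and $\max(M)$ is unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of lifting, $K'(t)$ is $K(t)\cap U$ if $t\in U$ and $K(t)\cup U$ otherwise. In the first case $K(t)\subseteq T$, so that $K(t)\cap U=K(t)\cap G$. Taking unions gives (i) and (ii). Item (iii) holds because the revision only rearranges the initial segment $T$.
\end{proof}

All lower bounds use the following consequence.

\begin{lemma}
\label{clause}
Let $D$ be a set of models, $t$ a model and $S=K(t)\cap D$. Apply $r$ revisions with material parts $G_1,\ldots,G_r$ and contexts $T_1,\ldots,T_r$. Assume that $T_i\cap D=S$ for all $i$, that $t\in T_1\cap G_1$, and that $t\notin G_i$ for $i\geq2$. Then, in the resulting order,
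\[
K(t)\cap D=S\cap(G_1\cup\cdots\cup G_r).
\]
Moreover, $S$ is strictly above $D\setminus S$, and is sorted by membership in $G_r$ first, then in $G_{r-1}$, and so on.
\end{lemma}

\begin{proof}
The first revision turns $K(t)\cap D$ into $S\cap G_1$ by Lemma~\ref{segments}(i). The $i$-th adds $S\cap G_i$ by (ii). Within $D$, the set $S$ is initially above the rest and the $i$-th revision lifts $S\cap G_i$, which gives the second claim.
\end{proof}

For a history of length $k$, let $\leq_j$ be the order after $j$ revisions, and let $V_j,G_j,T_j,U_j$ refer to the $j$-th revision. A \emph{witness} $t_j$ is a verifier in the last class of $T_j$. It is a $\leq_{j-1}$-minimal verifier for natural revision and a $\leq_{j-1}$-maximal one for uncontingent revision.

\begin{lemma}
\label{upper}
Given $t_1,\ldots,t_j$, models can be compared under $\leq_j$ in polynomial time. Inference is in $\Dp$ for natural and for uncontingent revision.
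\end{lemma}

\begin{proof}
A model $w$ is in $U_i$ exactly when $w\in G_i$ and $w\leq_{i-1}t_i$. The revisions can therefore be simulated on the set $\{w,t_1,\ldots,t_j\}$. This gives the string of the memberships of $w$ in $U_j,\ldots,U_1$, and $\leq_j$ compares such strings lexicographically. An NP oracle finds, one bit at a time, the best or worst string of a member of $V_{j+1}$ and then a member with that string, which is $t_{j+1}$. At the end it finds the best string overall, and tells whether a model with that string falsifies the query.
\end{proof}

The hardness proofs start from the following problem. The input is a satisfiable formula $\varphi$ over $x_1,\ldots,x_n$, in conjunctive normal form with at most three literals per clause. The question is whether $x_n$ is false in its lexicographically least model, where $x_1$ is the most significant variable. It is $\Dp$-complete by a result of Krentel~\cite{Kre88}. The proof in~\cite[Theorem~3.2]{CPW18} produces satisfiable formulae and concerns the greatest model; negating all variables gives the version used here. No clause is assumed to mention a variable twice.

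\section{Natural revision}
\label{app-natural}

\begin{definition}
\label{templates}
A \emph{template} is a conditional over a fixed tuple of variables. It is \emph{proper} if it has both a falsifier and an indifferent assignment. An \emph{instance} results from substituting variables for its variables, provided that a verifier remains. A \emph{language} is a finite set of templates that includes $\true>x$ and $\true>\neg x$. A history over a language consists of instances of its templates.
\end{definition}

A Boolean relation is Horn, dual Horn, Krom or affine if it is definable by a conjunction of, respectively, clauses with at most one positive literal, clauses with at most one negative literal, clauses with at most two literals, or linear equations modulo two. It is Horn exactly when it is closed under intersection, and dual Horn exactly when it is closed under union. If a set of relations is contained in none of the four classes, every Boolean relation is definable from it by conjunction, constants and existential quantification~\cite{Sch78}.

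\begin{theorem}
\label{dichotomy}
Inference under natural revision over a language $\Gamma$ is polynomial if one of the following holds, and $\Dp$-complete otherwise.
\begin{enumerate}
\item[(a)] All material parts are Horn, and no template has a falsifier $f$ and an indifferent assignment $e$ with $f\subseteq e$.
\item[(b)] All material parts are dual Horn, and no template has a falsifier $f$ and an indifferent assignment $e$ with $e\subseteq f$.
\item[(c)] The material parts are all Krom or all affine, and no template is proper.
\end{enumerate}
\end{theorem}

The polynomial cases are proved first, and the hard cases next.

\subsection{The polynomial cases}

Let $B_j(t)$ be the conjunction of the $G_i$ such that $i\leq j$ and $t\in U_i$.

\begin{lemma}
\label{base}
Every $w\in B_j(t)$ satisfies $w\leq_j t$. Every model equivalent to $t$ under $\leq_j$ is in $B_j(t)$.
\end{lemma}

\begin{proof}
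The first claim is trivial for $j=0$. For $j>0$, induction gives $w\leq_{j-1}t$. If $t\in U_j$, then $w\in G_j$ by assumption and $w\in T_j$ because $T_j$ is an initial segment. Thus $w$ is lifted if $t$ is, and $w\leq_j t$. The second claim holds because equivalent models belong to the same sets $U_i\subseteq G_i$.
\end{proof}

Put $H_0=\true$ and $H_h=B_h(t_h)$ for $h\geq1$.

\begin{lemma}
\label{last}
Let $h$ be the last of the first $j$ natural revisions where $w$ is a minimal verifier, or $0$ if there is none. Then $w\in H_h$. If $w'\in H_h$ falsifies no conditional of the history to which $w$ is indifferent, then $w'\leq_j w$.
\end{lemma}

\begin{proof}
If $h>0$, then $w$ and $t_h$ are equivalent under $\leq_h$. Lemma~\ref{base} gives $w\in H_h$ and $w'\leq_h w$. Both facts are trivial for $h=0$.

Let $h<i\leq j$ and assume $w'\leq_{i-1}w$. If $w\in U_i$, then $w$ is not a falsifier of the $i$-th conditional. It is not a verifier either, since the only verifiers in $T_i$ are the minimal ones. It is therefore indifferent, which implies $w'\in G_i$. As $T_i$ is an initial segment, $w'\in U_i$. Hence $w'\leq_i w$.
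\end{proof}

\begin{theorem}
\label{easy}
Inference under natural revision is polynomial in cases (a), (b) and (c), and on histories of Horn conditionals of any size.
\end{theorem}

\begin{proof}
Suppose that $t_1,\ldots,t_j$ are known. Let $Q$ be a consistent conjunction of literals or, for Horn conditionals, a consistent Horn formula. A $\leq_j$-minimal model of $Q$ is found as follows.

For each $h\leq j$ such that $H_h\wedge Q$ is consistent, compute one of its models as a candidate. Take the least model under inclusion in case (a) and for Horn conditionals, the greatest in case (b), and any in case (c). This takes polynomial time, since the formula is Horn, dual Horn, Krom or affine. Return a best candidate, using Lemma~\ref{upper}.

To see that this is correct, let $w$ be a $\leq_j$-minimal model of $Q$, and let $h$ be as in Lemma~\ref{last}. Since $w\in H_h\wedge Q$, there is a candidate $w'$ for $h$. It falsifies no conditional to which $w$ is indifferent. In case (a) and for Horn conditionals, this follows from $w'\subseteq w$. In case (b) it follows from $w\subseteq w'$. In case (c) such a conditional has no falsifier. Lemma~\ref{last} gives $w'\leq_j w$.

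The set $V_{j+1}$ is a Horn formula for a Horn conditional. For a fixed language, it is a union of boundedly many conjunctions of literals. Either way, the procedure yields $t_{j+1}$. At the end, it yields a $\leq_k$-minimal model $t$ of $\true$. By Lemma~\ref{base}, the first class is $B_k(t)$, and one more satisfiability test decides the query.
\end{proof}

\subsection{The hard cases}

A list of instances \emph{presents} the conjunction of their material parts. A single assignment is presented by a list of literals. The next lemma stores presented sets in the order so that each can be called to the top when needed.

\begin{lemma}
\label{selectors}
Let $M_0,\ldots,M_m$ be nonempty presented sets, and $s_0,\ldots,s_m$ new variables, called their selectors. Extend the members of $M_j$ by making $s_j$ true and the other selectors false. A history computable in polynomial time makes $\min(s_j)=M_j$ for all $j$.
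\end{lemma}

\begin{proof}
Let $R_j=\neg s_0\cdots\neg s_{j-1}$, with $R_0=\true$. Phase $j$, for $j=0,\ldots,m$, begins with $R_j$ as the first class and only rearranges $R_j$.

Revise by $s_j$. The first two classes are now $R_js_j$ and $R_{j+1}$. Revise by the list that presents $M_j$, and by $\neg s_{j+1},\ldots,\neg s_m$. These conditionals do not mention $s_0,\ldots,s_j$, so each has a verifier in the initial segment $R_js_j$ and only rearranges that segment. Each replaces the first class by its intersection with the material part, since that intersection contains $M_j$ and is not empty. The first class thus becomes $M_j$.

Finally, revise by $\neg s_j$. This lifts $R_{j+1}$, and leaves $M_j$ immediately below it. Later phases only rearrange $R_{j+1}$, where $s_j$ is false.
\end{proof}

Let $D$ be a presented set and $l$ a literal on the variable $x$. A \emph{probe} for $l$ is an instance with two properties:
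\begin{itemize}
\item a member of $D$ is indifferent to it if it satisfies $l$, and falsifies it otherwise;
\item its variables other than $x$ occur in no other probe, and can be set so that it is not verified, whatever the value of $x$.
\end{itemize}

Exchanging true and false in all templates swaps conditions (a) and (b), and does not affect the complexity of inference.

\begin{lemma}
\label{probes}
Assume that $\Gamma$ has a proper template and fails (a) and (b). Possibly after exchanging true and false in $\Gamma$, the following can be computed from $\varphi$ in polynomial time: a presented set $D$; a conjunction of clauses $\psi$ whose models in $D$ restrict exactly to the models of $\varphi$; a separate probe for each literal occurrence in $\psi$ and for each of $\neg x_1,\ldots,\neg x_n$.
\end{lemma}

\begin{proof}
Two facts and their duals are used.

\emph{If all material parts are Horn and (a) fails, there are probes for positive literals.} Choose a falsifier $f$ and an indifferent assignment $e\supset f$ of a template, with $e\setminus f$ as small as possible. If $e\setminus f$ has two or more elements, split it into two nonempty parts and add each to $f$. By minimality, neither of the two results is a falsifier. Their intersection $f$ is one, which contradicts closure under intersection. So $e$ and $f$ differ in a single position. Put $x$ there and new variables elsewhere, and fix the new variables in $D$ to their values in $f$.

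\emph{If some material part $G$ is not Horn, an instance with some variables fixed and others hidden constrains two variables so as to admit $01$ and $10$ but not $00$.} Choose $u,v\in G$ with $u\cap v\notin G$, at minimal Hamming distance. Fix the positions where they agree. Since $u$ and $v$ are incomparable, there are positions $p\in u\setminus v$ and $q\in v\setminus u$. Suppose that some $w\in G$ has the fixed values and is false at both $p$ and $q$. It agrees with $u$ at $q$, so $w\cap u\in G$ by minimality. This assignment agrees with $v$ at $p$ and at the fixed positions, so $w\cap u\cap v\in G$ by minimality again. But $w\cap u\cap v=u\cap v$, a contradiction. Put the two variables at $p$ and $q$, and new variables elsewhere.

Up to the exchange of true and false, there are three cases.

\emph{All material parts are both Horn and dual Horn.} The first fact and its dual give probes for all literals. Take $\psi=\varphi$.

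\emph{All are dual Horn, and some is not Horn.} The dual of the first fact gives probes for negative literals. Add variables $\bar x_i$, and impose the constraint of the second fact on each pair $x_i,\bar x_i$ in $D$. Obtain $\psi$ by replacing each positive literal $x_i$ of $\varphi$ by $\neg\bar x_i$, and adding the clauses $\neg x_i\vee\neg\bar x_i$.

\emph{Some is not Horn, and some is not dual Horn.} The second fact and its dual together express that two variables differ. Using this twice expresses that they are equal. Take $\psi=\varphi$. As a probe for $l$, take an instance of a proper template on entirely new variables, with a falsifier $f$ and an indifferent assignment $e$. In $D$, make each of its variables constant, equal to $x$ or different from $x$, so that together they take the values $e$ when $l$ is true and $f$ when $l$ is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}]
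By Lemma~\ref{upper} and Theorem~\ref{easy}, only hardness is left. Assume that (a), (b) and (c) fail.

\medskip\noindent\emph{First case: no template is proper.} The material parts are then contained in none of Schaefer's four classes. Some presented set $M_0$ of polynomial description therefore restricts exactly to the models of $\varphi$. Let $M_1$ be a single assignment where all $x_i$ are false, and apply Lemma~\ref{selectors}.

For $i=1,\ldots,n$, revise by $s_1$, by $s_0$ and by $\neg x_i$. After the first two of these revisions, the first two classes are $\min(s_0)$ and $M_1$. The third lifts $\min(s_0)\wedge\neg x_i$ if this is not empty, and lifts $M_1$ otherwise. So $\min(s_0)$ is restricted to $\neg x_i$ exactly when this is possible. After a last revision by $s_0$, all models of the first class extend the least model of $\varphi$.

\medskip\noindent\emph{Second case: some template is proper.} Take $D$, $\psi$ and the probes from Lemma~\ref{probes}. Divide the probes into blocks: one for each clause of $\psi$, and a last one for $\neg x_n,\ldots,\neg x_1$, in this order. Two probes of the same block share no variable.

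Introduce single assignments called \emph{markers}: an initial marker, and one for each probe. The \emph{anchor} of the first block is the initial marker. The anchor of each later block is the first marker of the block before it. The marker of each probe has a \emph{carrier}, which is an instance of a proper template on new variables. Fix these variables in $D$ so that $D$ is indifferent to all carriers. Choose the markers so that:

\begin{itemize}
\item the carrier of $\mu$ is falsified by $\mu$ and verified by the anchor of its block, and all other markers are indifferent to it;
\item each probe is verified by its own marker and by no other;
\item the first marker of a block falsifies the other probes of that block.
\end{itemize}

These requirements are compatible. Carriers have their own variables, and the probes that a marker has to verify or falsify share no variable. Every other probe can be left unverified by setting only its private variables. Markers need not satisfy the constraints that present $D$.

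Apply Lemma~\ref{selectors} to $D$ and the markers. To \emph{call} one of them is to revise by its selector. Call the initial marker, and then $D$. The following invariant holds before each block, where $\gamma$ is its anchor:

\begin{enumerate}
\item $D$ and the markers called so far form an initial segment $Z$;
\item each other marker is the only minimal model of its selector;
\item $S=K(\gamma)\cap D$ is the set of members of $D$ that satisfy the clauses of the earlier blocks.
\end{enumerate}

Let $\mu_1,\ldots,\mu_r$ be the markers of the block. For $i=r,\ldots,1$, call $\mu_i$ and revise by its carrier. The call puts $\mu_i$ alone at the top and adds it to $Z$. Within $Z$, the only verifier of the carrier is $\gamma$ and the only falsifier is $\mu_i$. The carrier thus moves $\mu_i$ immediately below $\gamma$, and changes nothing else. In the end $\gamma<\mu_1<\cdots<\mu_r$ are in consecutive classes, and $K(\mu_i)\cap D=S$ for every $i$.

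Now revise by the probes of the block, from the first to the last. The only verifier of the $i$-th in $Z$ is $\mu_i$, so its context is $K(\mu_i)$. By Lemma~\ref{segments}(iii), the earlier probes of the block have not changed this set. Lemma~\ref{clause} applies with $t=\mu_1$, and gives item 3 for the next block. Items 1 and 2 are maintained because a call moves only the called marker, and the contexts of carriers and probes lie within $Z$.

Before the last block, $S$ is the set of models of $\psi$ in $D$. By Lemma~\ref{clause}, the last block leaves it above the rest of $D$, sorted by $\neg x_1$ first, then $\neg x_2$, and so on. Call $D$ once more. Since $Z$ is an initial segment and markers falsify the selector of $D$, this lifts $\min(D)$. Hence $\neg x_n$ is believed exactly when $x_n$ is false in the least model of $\varphi$. The whole history is computable in polynomial time.
\end{proof}

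A \emph{rule} is a template whose premise is a conjunction of literals and whose conclusion is a literal, all on distinct variables.

\begin{corollary}
\label{rules}
For a language of rules, inference under natural revision is polynomial if all premise literals have the same sign, and $\Dp$-complete otherwise. In particular, it is $\Dp$-complete for literals, $x>y$ and $\neg y>\neg x$.
\end{corollary}

\begin{proof}
If all premise literals are positive then (a) holds, and if they are all negative then (b) does. Changing the value of a premise variable turns a falsifier into an indifferent assignment. A negative premise literal therefore violates (a), a positive one violates (b), and either violates (c).
\end{proof}

\section{Uncontingent revision}
\label{app-unc}

All revisions in this appendix are uncontingent, by a literal or by an instance of $x>y$. The variables are divided into \emph{ordinary} and \emph{auxiliary}. Let $D$ be the set of models where all auxiliary variables are false, and let $\sigma(M)=K(M)\cap D$. An auxiliary variable $c$ \emph{marks} the set $\sigma(c)$.

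A variable is \emph{fresh} if no revision has mentioned it yet. Changing its value does not change the class of a model. If $y$ is fresh and $M$ does not mention it, then $K(My)=K(M\neg y)=K(M)$. A revision by $y$ restricts $\max(M)$ to its models of $\neg y$, and by Lemma~\ref{segments} it gives
\begin{equation}
\label{fresh}
K'(My)=y\wedge K(M),\qquad K'(M)=y\vee K(M).
\end{equation}

For distinct variables $a,b,c$, where $a$ is auxiliary and $c$ is fresh and auxiliary, $\cp(a,b,c)$ is the revision by $c$ followed by the revision by $a>b$.

\begin{lemma}
\label{copy}
After $\cp(a,b,c)$, the variable $c$ marks the former $\sigma(ab)$. The models of $\max(c)$ falsify $a>b$ and lie in the context of that revision.
\end{lemma}

\begin{proof}
By (\ref{fresh}), the context $T$ of $a>b$ is $c\vee K(ab)$, where $K$ refers to the order before the copy. It contains all models of $c$, and some of them falsify $a>b$. These end up below $U$ and within $T$. So $\max(c)$ consists of falsifiers, and the new $K(c)$ lies between $U$ and $T$. Since $a$ and $c$ are false in $D$, both $U\cap D$ and $T\cap D$ equal the former $\sigma(ab)$.
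\end{proof}

\begin{lemma}
\label{negative}
Let $c_1$ mark $S$, and let $y_1,\ldots,y_r$ be fresh ordinary variables. After $O(r)$ revisions, $c_1$ marks $S\wedge(\neg y_1\vee\cdots\vee\neg y_r)$. Moreover, $S$ is above $D\setminus S$, and is sorted by $\neg y_r$ first, then $\neg y_{r-1}$, and so on.
\end{lemma}

\begin{proof}
For $i=r,\ldots,2$, apply $\cp(a_i,c_1,c_i)$ with fresh auxiliary $a_i$ and $c_i$. After the copy of index $i$, the variables $c_1,c_i,\ldots,c_r$ all mark $S$, the variables $c_i,\ldots,c_r$ are false in $\max(c_1)$, and
\[
\max(c_1)<\max(c_i)<\cdots<\max(c_r).
\]
This is seen by induction. The revision by $c_i$ restricts $\max(c_1)$ and each $\max(c_j)$ with $j>i$ to $\neg c_i$. It changes neither their relative order nor the sets marked. The revision by $a_i>c_1$ has context $K(c_1)$, since $a_i$ is fresh. It lifts all models of $c_1$ and is falsified by no member of $D$, so $\max(c_1)$ and $\sigma(c_1)$ are unchanged by Lemma~\ref{segments}(i). The same holds for each $c_j$ with $j>i$ by (iii). By Lemma~\ref{copy}, $c_i$ marks $S$, and $\max(c_i)$ is below the lifted set and within the context.

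Now revise by $y_1>c_1,\ldots,y_r>c_r$. Since $y_i$ is fresh, the $i$-th context is $K(c_i)$. The earlier ones of these revisions leave it unchanged by (iii), so its intersection with $D$ is $S$.

Before these $r$ revisions, choose $t\in\max(c_1)$ with all $y_i$ true. It verifies the first conditional and falsifies the others, so Lemma~\ref{clause} applies. It remains in $\max(c_1)$, because the first revision lifts all models of $c_1$ and the others can only enlarge $K(t)$. Hence $\sigma(c_1)=K(t)\cap D$ is as claimed.
\end{proof}

\begin{lemma}
\label{positive}
Let $c$ mark $S$, and let $y,z$ be fresh ordinary variables. After eight revisions, a new variable marks the members of $D$ that satisfy
\[
yz\vee\bigl(S\wedge(y\vee z)\bigr).
\]
\end{lemma}

\begin{proof}
The values of $\sigma$ below are understood as subsets of $D$.

Apply $\cp(a,c,d)$ with fresh auxiliary $a$ and $d$. As in the previous proof, both $c$ and $d$ mark $S$. The models of $\max(d)$ falsify $a>c$, so $\sigma(d\neg c)=S$ as well.

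Revise by $y$ and then by $z$. By (\ref{fresh}), $K(cy)$ contains all models of $z$, and
\[
\sigma(cy)=z\vee yS,\qquad \sigma(d\neg c\,z)=z\wedge(y\vee S).
\]

Revise by $c>y$. Its context is $T=K(cy)$, and no member of $D$ falsifies it, so $U\cap D=T\cap D=z\vee yS$. The set $d\neg c\,z$ is contained in $U$, and its value under $\sigma$ is unchanged by Lemma~\ref{segments}(i). The set $cz$ is contained in $T$ and includes falsifiers. The new $K(cz)$ thus lies between $U$ and $T$, which gives $\sigma(cz)=z\vee yS$.

Revise by $z>c$. Its context is $K(cz)$, and the members of $D$ falsify it exactly when $z$ is true. Its lifted set $U$ therefore meets $D$ in $\neg z\,yS$. The models of $dcz$ are verifiers and lie in $U$, while those of $d\neg c\,z$ are falsifiers. Lemma~\ref{segments} gives
\[
\sigma(dz)=\bigl(z\wedge(y\vee S)\bigr)\vee\neg z\,yS
=yz\vee\bigl(S\wedge(y\vee z)\bigr).
\]
Finally, $\cp(d,z,c')$ makes a fresh auxiliary $c'$ mark this set.
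\end{proof}

\begin{theorem}
\label{unc-hard}
Inference under uncontingent revision is $\Dp$-complete for histories of literals and instances of $x>y$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{upper}. For hardness, replace each positive literal $x_i$ of $\varphi$ by $\neg\bar x_i$. Form a list of clauses that begins with the pairs $x_i\vee\bar x_i$, $\neg x_i\vee\neg\bar x_i$ for $i=1,\ldots,n$, and continues with the rewritten clauses of $\varphi$. Replace every occurrence of a variable by a distinct ordinary variable, called a \emph{replica} of it. Reserve one more replica of each $x_i$. A member of $D$ is \emph{coherent} if replicas of the same variable have the same value in it.

In the flat order, a fresh auxiliary variable marks $D$. Process the clauses in turn, by Lemma~\ref{positive} if positive and by Lemma~\ref{negative} if negative. On coherent models, the $i$-th pair turns the marked set $S$ into
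\[
\bigl(x_i\bar x_i\vee(S\wedge(x_i\vee\bar x_i))\bigr)\wedge(\neg x_i\vee\neg\bar x_i)
= S\wedge(x_i\neq\bar x_i).
\]
At the end of the list, the coherent members of the marked set therefore correspond exactly to the models of $\varphi$. Apply Lemma~\ref{negative} to the reserved replicas of $x_n,\ldots,x_1$, in this order. The minimal coherent members of $D$ now encode the least model of $\varphi$.

It remains to bring them to the top. For each ordered pair $u,v$ of distinct replicas of a variable, revise by $\neg a$ for a fresh auxiliary $a$, and then by $u>v$. The first revision keeps the order within $D$, and puts a model of $auv$ below all of $D$. The context of the second thus contains $D$, and within $D$ it lifts $u\rightarrow v$. After all pairs, the coherent members of $D$ are above its other members, in their previous order.

Finally, revise by $\neg a$ for every auxiliary variable $a$. This puts $D$ above all other models and keeps its order. A replica of $x_n$ is believed false exactly when $x_n$ is false in the least model of $\varphi$. The history is computable in polynomial time.
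\end{proof}

\section{Consistency tests}
\label{app-tests}

\begin{definition}
\label{test}
Let $P_1>A_1,\ldots,P_k>A_k$ be a history and $Q$ a formula. A \emph{test} asks whether a conjunction is consistent, where each conjunct is $Q$, $\neg Q$, or a Boolean combination of $P_i$ and $A_i$ for a single $i$. A \emph{test procedure} is a deterministic procedure that is given $k$, accesses the formulae only by tests, and decides whether $Q$ is believed after the history. Each test may depend on the earlier answers.
\end{definition}

\begin{theorem}
\label{few}
Lexicographic revision has a test procedure with $k+1$ tests. Line-down revision, and natural revision without premises, have one with $O(k^2)$ tests. Inference under lexicographic and line-down revision is polynomial if each conclusion is a literal and each premise is a literal or $\true$.
\end{theorem}

\begin{proof}
For lexicographic revision, scan $G_k,\ldots,G_1$ and keep each formula that is consistent with those already kept. Their conjunction is the first class.

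For line-down revision, maintain a list of consistent formulae $L_1,L_2,\ldots$, initially just $\true$. The class of a model is given by the first formula it satisfies. To revise by $P>A$, find the first $L_q$ consistent with $PA$ and the first $L_p$ consistent with $P\neg A$. No verifier satisfies a formula before $L_q$, so $\min(PA)=L_q\wedge PA$. If $p$ exists and $p\leq q$, insert this conjunction immediately before $L_p$. The first class is always $L_1$. Without premises, natural and line-down revision coincide.

In both procedures, one more test decides the query. For the conditionals in the last claim, all tests are on Krom formulae.
\end{proof}

For natural and uncontingent revision, $2\cdot3^k$ tests suffice. They tell which combinations of verifying, falsifying and being indifferent occur together with $Q$ or $\neg Q$, and the revisions can be simulated on these combinations. This is optimal up to the base of the exponential.

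\begin{theorem}
\label{many}
Every test procedure for natural revision, and every one for uncontingent revision, makes at least $3^m$ tests on some history of length $3m+1$.
\end{theorem}

\begin{proof}
Group the first $3m$ conditionals into $m$ triples. The \emph{word} of a model records by $\mathsf v$, $\mathsf f$ or $\mathsf i$ whether it verifies, falsifies or is indifferent to each of them. The following types of model are used:

\begin{itemize}
\item for each $j\leq m$, three \emph{markers}, with $\mathsf{iff}$ on the triples before $j$, with $\mathsf{iii}$ on those after $j$, and with respectively $\mathsf{vii}$, $\mathsf{fvi}$ and $\mathsf{ffv}$ on triple $j$;
\item a \emph{sentinel} $t$, with $\mathsf{iff}$ on every triple;
\item \emph{data}, with words over $\{\mathsf i,\mathsf f\}$.
\end{itemize}

The last conditional is $\true>R$, where $R$ holds on the data and the sentinel. The query $Q$ holds only on the sentinel. Any collection of these types that includes the markers and the sentinel is realized by formulae: map the models of a large enough alphabet onto it, let $A_i$ hold on the verifiers, and let $P_i$ hold on the verifiers and falsifiers. Models of the same type remain equivalent, and can be treated as one.

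Each of the first $3m$ conditionals has a single verifier, so the two revisions agree on them. Before triple $j$, its three markers are equivalent to $t$. The first context of the triple is thus $K(t)$. By Lemma~\ref{segments}(ii), the initial segments of the second and third marker remain equal to that context until their turn comes. The three contexts coincide, and Lemma~\ref{clause} applies. By induction, a data model $w$ has $w\leq t$ after $3m$ revisions exactly when none of its triples is $\mathsf{fff}$. The last revision makes $\min(R)$ the first class. So $Q$ is believed exactly when every data model present has a triple $\mathsf{fff}$.

Run the procedure on the history whose data are all words with a triple $\mathsf{fff}$. It must answer that $Q$ is believed. Call \emph{candidates} the $3^m$ data words with exactly one $\mathsf i$ in each triple. Adding any one of them changes the correct answer.

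Adding a candidate only affects the tests that were answered ``inconsistent'' and that the candidate satisfies. Suppose that two different candidates satisfy the same test. They differ on some triple, and every position of that triple is $\mathsf f$ in at least one of them. Replace that triple by $\mathsf{fff}$ in the first candidate. Each conjunct of the test concerns a single conditional or $Q$, so the resulting data word satisfies the test too. That word is present, and the test was answered ``consistent''.

Each test is therefore affected by at most one candidate. If the procedure makes fewer than $3^m$ tests, some candidate can be added without changing any answer, and the procedure is wrong on the resulting history.
\end{proof}

\end{document}
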